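# Multi-Task Learning of Conditional Mean Operators: a proof of the statistical rate without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related conditional distributions can be estimated jointly by letting their conditional mean operators act between common function spaces. Chemlal, Germain, Flamary, Kostic and Lounici (2026) quantified the resulting gain: with $K$ tasks and $n$ observations per task, the common spaces are learned at the rate of a sample of size $nK$. However, their proof invokes Maurer's chain rule, and through it generic chaining and Talagrand's majorizing measure theorem. We give a short proof that needs none of these results. The key step tilts a Gaussian measure in the directions chosen by the tasks, and bounds the second moment of the resulting density by $2^K$ using Bessel's inequality. We recover the full theorem, with an explicit constant and for every $n\ge2$.

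## 1 Introduction

The conditional law of a response $Y$ given an input $X$ is encoded by its conditional mean operator (CMO),
$$[\mathsf E_{Y\mid X}f](x)=\mathbb E[f(Y)\mid X=x].$$
For a population of related laws, the MTL-CMO method of Chemlal et al. (2026) fits two feature dictionaries common to all tasks, together with one matrix, or *head*, per task. Their main theorem bounds the excess risk by the Gaussian complexity of the dictionaries on the pooled sample, plus a term of order $n^{-1/2}$ for the heads.

The difficulty is that dictionaries and heads are selected from the same data, and their costs must be separated without losing a logarithm or a power of the dimension. The original proof delegates this to the chain rule of Maurer (2014), in the form of Maurer et al. (2016), which is derived from the majorizing measure theorem (Talagrand, 1987). However, the loss depends on the features only through their first two moments. The whole difficulty therefore reduces to one inequality about sums of Euclidean norms, which can be proved directly.

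**Contributions.** **(1)** We prove this inequality by a single explicit change of measure (Lemma 1). **(2)** We eliminate the heads through one moment matrix per task (Lemma 2). This replaces the splitting into two empirical processes, Hoeffding's representation of U-statistics, and the complexity estimates for the head classes in the original proof. **(3)** We deduce the rate of Chemlal et al. (2026, Theorem 2) under its stated assumptions, with constant $164$ and no parity condition on $n$. The only results quoted are the textbook inequalities of bounded differences, Gaussian concentration and Sudakov–Fernique.

**Paper organization.** Section 2 recalls the model. Section 3 explains the argument, relates it to earlier work and states the rate informally, and Section 4 concludes. Appendix A discusses the literature further. Appendix B contains the full statement and the complete proof.

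## 2 Background on CMO: definition and multi-task estimation

**Deflated operators.** Task $k\in[K]$ is a law $\rho_k$ on $\mathcal X\times\mathcal Y$ with marginals $\mu_k,\nu_k$. It has density $1+g_k$ with respect to $\mu_k\otimes\nu_k$, where $g_k\in L^2(\mu_k\otimes\nu_k)$. Removing the constant component of its CMO leaves the integral operator with kernel $g_k$. Hilbert–Schmidt distances between such operators equal $L^2(\mu_k\otimes\nu_k)$ distances between their kernels, so we work with kernels throughout.

**Multi-task parametrization (Chemlal et al., 2026).** A model $h=(\theta,\{\mathbf A^{(k)},\mathbf B^{(k)}\}_k)$ consists of dictionaries $\Phi_\theta:\mathcal X\to\mathbb R^d$ and $\Psi_\theta:\mathcal Y\to\mathbb R^d$, with $\theta\in\Theta$, and heads $\mathbf A^{(k)},\mathbf B^{(k)}\in\mathbb R^{d\times r_k}$. Its kernels and its average risk are
$$q_{h_k}(x,y):=\Phi_\theta(x)^\top\mathbf A^{(k)}\mathbf B^{(k)\top}\Psi_\theta(y),\qquad \overline{\mathcal E}(h):=\frac1K\sum_{k=1}^K\|q_{h_k}-g_k\|^2_{L^2(\mu_k\otimes\nu_k)}.$$

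**Population and empirical losses.** For a bounded kernel $q$ and a law $P$ with marginals $P_X,P_Y$, put
$$J(q,P):=\mathbb E_{P_X\otimes P_Y}[q^2+2q]-2\,\mathbb E_P[q].$$
This is the data-fitting term of Kostic et al. (2024). Expanding the square gives
$$\mathcal L^{(k)}(h):=J(q_{h_k},\rho_k)=\|q_{h_k}-g_k\|_{L^2(\mu_k\otimes\nu_k)}^2-\|g_k\|_{L^2(\mu_k\otimes\nu_k)}^2.\tag{1}$$
Given observations $(x_i^{(k)},y_i^{(k)})_{i\in[n]}$, write $q_{ij}=q_{h_k}(x_i^{(k)},y_j^{(k)})$. The empirical loss of MTL-CMO is
$$\widehat{\mathcal L}^{(k)}(h):=\frac1{n(n-1)}\sum_{i\ne j}(q_{ij}^2+2q_{ij})-\frac2n\sum_{i}q_{ii}.\tag{2}$$

## 3 A change of measure for multi-task learning of CMO

### 3.1 Separating the dictionaries from the heads

**Proof strategy.** The loss is a Lipschitz function of a moment matrix of the features, uniformly over the heads. After symmetrization, we must bound
$$\mathbb E\sup_{v\in T}\sum_{k=1}^K\Big\|\sum_{i=1}^n\varepsilon_{ki}v_{ki}\Big\|$$
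in terms of the Gaussian width of a set $T$ of arrays, where the $\varepsilon_{ki}$ are random signs.

For given signs, the $k$-th norm is attained in some direction $w_k(\varepsilon)$. We tilt independent Gaussian vectors so that their means are proportional to $\varepsilon_{ki}w_k(\varepsilon)$. The expectation above is then dominated by a Gaussian supremum under the tilted law. For fixed signs, the tilted density has second moment $(3/2)^{nK}$. Once it is averaged over the signs, its second moment is at most $2^K$, because all observations of a task use the same direction. Gaussian concentration converts this into the $n^{-1/2}$ term of the rate.

**Related work.** Up to constants, the inequality we obtain is the linear-head case of Maurer's chain rule. Our contribution is its proof. Maurer (2014) asked for a proof of the chain rule that avoids majorizing measures and gives smaller constants, and Lemma 1 provides one in this case. Other routes, and the antecedents of our technique, are discussed in Appendix A.

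### 3.2 Statistical guarantees

**Theorem 1 (Informal, see Theorem 2).** *Suppose that features and heads are bounded, and that each dictionary class $\mathcal F$ has Gaussian complexity at most $\mathrm{Comp}(\mathcal F)/\sqrt{nK}$ on the pooled sample. At any fixed confidence level, an empirical risk minimizer $\widehat h$ satisfies*
$$\overline{\mathcal E}(\widehat h)-\inf_h\overline{\mathcal E}(h)\lesssim L_\rho\left(\frac{\mathrm{Comp}(\mathcal F_\Phi)+\mathrm{Comp}(\mathcal F_\Psi)}{\sqrt{nK}}+c\sqrt{\frac dn}\right),$$
*where $c$ and $L_\rho$ are the boundedness constants of Appendix B.*

The dependence on every parameter is that of Chemlal et al. (2026, Theorem 2). Their transfer guarantee is a deterministic consequence of this rate, so it no longer depends on chaining either.

## 4 Conclusion

We derived the statistical rate of MTL-CMO from a moment-matrix bound and one second moment computation. The argument uses the Euclidean structure of the heads and does not give Maurer's chain rule for general Lipschitz classes. Whether a similar tilt exists in that generality is a natural question for future work.

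## Appendix A. Detailed related work

**Chain rules.** Maurer (2014) combines Gaussian concentration, generic chaining and the majorizing measure theorem. Bednorz et al. (2026, Appendix A) prove the case of linear maps separately, again from the majorizing measure theorem. The Rademacher chain rule of Chu and Raginsky (2023) rests on the Bednorz–Latała theorem. Tripuraneni et al. (2020) avoid these tools at the price of a logarithmic factor, which Theorem 2 does not allow.

**Recent proofs of sub-Gaussian comparison.** Liu (2025) and Zadik (2026) gave new approaches to Talagrand's theorem, and Khribch and Chérief-Abdellatif (2026) proved the sub-Gaussian comparison with explicit constants. Such a comparison can replace the majorizing measure theorem in a derivation of Lemma 1, with other constants. These results are much more general than ours, and their proofs work across all scales. The last one, for instance, follows posterior means over all signal levels, bounds their increments by mutual information, and uses an optimal transport identity. Lemma 1 needs one density at one fixed signal level.

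**Origins of the ingredients.** Bounding a Gaussian supremum from below by coupling the noise with a random index goes back to Fernique (see van Handel, 2025). Second moments of mixture likelihood ratios are classical in testing (Ingster and Suslina, 2003) and underlie the planting argument of Mossel et al. (2022). Han and Niles-Weed (2024) obtain dimension-free second moment bounds for exchangeable mixtures by expanding degree by degree. Combining an exponentially large second moment bound with concentration is an idea of Frieze (1990), and our version of this step is a form of the transportation lemma (Boucheron et al., 2013, Lemma 4.18). We are not aware of an earlier use of the density (5) to prove a chain rule.

From Chemlal et al. (2026) we keep the bounded differences step, the expression of the loss through moments, the Lipschitz estimate for $u\mapsto uu^\top$, and the comparison of complexities at sample sizes $n$ and $n/2$. All four are rederived below.

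## Appendix B. Statistical guarantees

**Setting.** We use the notation of Section 2. The $nK$ observations $(x_i^{(k)},y_i^{(k)})\sim\rho_k$ are independent. Unmarked norms are Euclidean, and suprema over the model are assumed measurable, as usual.

**Assumption 1.** *For some $c\ge1$, both $\|\Phi_\theta(x)\|$ and $\|\Psi_\theta(y)\|$ are at most $c\sqrt d$ for all $\theta,x,y$. For some $\rho>0$, every head lies in $\mathcal W_\rho:=\{(\mathbf A,\mathbf B):\|\mathbf A\|_{\mathrm F}^2+\|\mathbf B\|_{\mathrm F}^2\le2\rho\}$.*

We set
$$R:=c\sqrt d,\qquad Q_\rho:=\rho R^2,\qquad L_\rho:=\rho R(1+Q_\rho),\qquad B_\rho:=4Q_\rho(Q_\rho+3).$$
Then $\|\mathbf A\mathbf B^\top\|_{\mathrm F}\le\|\mathbf A\|_{\mathrm F}\|\mathbf B\|_{\mathrm F}\le\rho$, and hence $|q_{h_k}|\le Q_\rho$.

**Estimator and population risk.** Let $\mathcal H:=\Theta\times\mathcal W_\rho^K$ and $\mathcal A_K:=\inf_{h\in\mathcal H}\overline{\mathcal E}(h)$. The estimator is any $\widehat h\in\mathcal H$ with
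$$\frac1K\sum_k\widehat{\mathcal L}^{(k)}(\widehat h)\le\inf_{h\in\mathcal H}\frac1K\sum_k\widehat{\mathcal L}^{(k)}(h)+\epsilon_{\mathrm{opt}}.\tag{3}$$

### B.1 Statistical rate

With $X_i^{(k)}\sim\mu_k$ and standard Gaussian vectors $\gamma_{ki}\in\mathbb R^d$, all independent, define
$$\mathfrak G_{m,K}(\mathcal F_\Phi):=\frac1{mK}\,\mathbb E\sup_{\theta\in\Theta}\sum_{k=1}^K\sum_{i=1}^m\langle\gamma_{ki},\Phi_\theta(X_i^{(k)})\rangle .$$
Define $\mathfrak G_{m,K}(\mathcal F_\Psi)$ likewise from $\Psi_\theta$ and $\nu_k$.

**Theorem 2.** *Under Assumption 1, for every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\overline{\mathcal E}(\widehat h)\le\mathcal A_K+\epsilon_{\mathrm{opt}}+164\,L_\rho\Big[\mathfrak G_{n,K}(\mathcal F_\Phi)+\mathfrak G_{n,K}(\mathcal F_\Psi)+c\sqrt{d/n}\Big]+2B_\rho\sqrt{\frac{\log(1/\delta)}{2nK}}.\tag{4}$$

For even $n$, splitting each sample into halves and taking the two suprema separately gives $\mathfrak G_{n,K}\le\mathfrak G_{n/2,K}$. Thus (4) remains true with $\mathfrak G_{n/2,K}$ in place of $\mathfrak G_{n,K}$ and $\log(2/\delta)$ in place of $\log(1/\delta)$. That statement is exactly Theorem 2 of Chemlal et al. (2026), with $C=164$.

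### B.2 Proof of Theorem 2

For a bounded nonempty subset $T$ of a Euclidean space, let $G(T):=\mathbb E\sup_{v\in T}\langle\gamma,v\rangle$, where $\gamma$ is a standard Gaussian vector of that space. We quote three standard facts.

- **(F1) Bounded differences** (Boucheron et al., 2013, Theorem 6.2). Let $Z$ be a function of $N$ independent variables that changes by at most $b$ when one of them is changed. Then $Z\le\mathbb EZ+b\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
- **(F2) Gaussian concentration** (ibid., Theorem 5.5). If $F$ is $\ell$-Lipschitz, then $\mathbb E\,e^{t(F(\gamma)-\mathbb EF(\gamma))}\le e^{t^2\ell^2/2}$ for all real $t$.
- **(F3) Sudakov–Fernique** (Vershynin, 2018, Theorem 7.2.11). If a map $f$ from $T$ to a Euclidean space is $\ell$-Lipschitz, then $G(f(T))\le\ell\,G(T)$.

The first lemma is the core of the proof.

**Lemma 1.** *Let $T$ be a nonempty set of arrays $v=(v_{ki})_{k\in[K],\,i\in[n]}$ of vectors in $\mathbb R^D$ with $\|v_{ki}\|\le\beta$, where $\beta>0$. For independent uniform signs $\varepsilon_{ki}$,*
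$$\mathbb E\sup_{v\in T}\sum_{k=1}^K\Big\|\sum_{i=1}^n\varepsilon_{ki}v_{ki}\Big\|\le\sqrt\pi\,\Big(G(T)+\beta K\sqrt{2n\log2}\Big).$$

*Proof.* Passing to the closure, we may assume that $T$ is compact. For each sign array $\varepsilon$, fix $v(\varepsilon)\in T$ and unit vectors $w_1(\varepsilon),\dots,w_K(\varepsilon)$ such that the supremum on the left equals
$$V(\varepsilon):=\sum_{k,i}\varepsilon_{ki}\langle w_k(\varepsilon),v_{ki}(\varepsilon)\rangle .$$
Let $\gamma=(\gamma_{ki})$ be a standard Gaussian array independent of $\varepsilon$, and let $F(\gamma):=\sup_{v\in T}\langle\gamma,v\rangle$. Define
$$s_{ki}:=\operatorname{sign}\langle w_k(\varepsilon),\gamma_{ki}\rangle,\qquad \Lambda_\varepsilon(\gamma):=\prod_{k,i}\Big(1+\frac{\varepsilon_{ki}s_{ki}}{\sqrt2}\Big),\qquad\Lambda:=\mathbb E_\varepsilon\Lambda_\varepsilon.\tag{5}$$

*Step 1 (tilting).* For fixed $\varepsilon$, the factors of $\Lambda_\varepsilon$ are independent, positive and of mean one. Thus $\Lambda_\varepsilon$ and $\Lambda$ are probability densities with respect to the law of $\gamma$. Since $\mathbb E_\gamma[s_{ki}\gamma_{ki}]=\sqrt{2/\pi}\,w_k(\varepsilon)$, we have $\mathbb E_\gamma[\Lambda_\varepsilon\gamma_{ki}]=\varepsilon_{ki}w_k(\varepsilon)/\sqrt\pi$. Therefore
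$$\mathbb EV=\sqrt\pi\;\mathbb E_\varepsilon\mathbb E_\gamma\big[\Lambda_\varepsilon\langle\gamma,v(\varepsilon)\rangle\big]\le\sqrt\pi\;\mathbb E[\Lambda F].\tag{6}$$

*Step 2 (second moment).* For $S\subseteq[K]\times[n]$, let $\varepsilon_S$ and $s_S$ be the products of the $\varepsilon_{ki}$ and of the $s_{ki}$ over $(k,i)\in S$. Expanding (5),
$$\Lambda=\sum_S2^{-|S|/2}\,\mathbb E_\varepsilon[\varepsilon_Ss_S].$$
The term indexed by $S$ is odd in each $\gamma_{ki}$ with $(k,i)\in S$ and does not depend on the other Gaussian vectors. Distinct terms are therefore orthogonal under the law of $\gamma$.

Say that $S$ has *type* $m=(m_1,\dots,m_K)$ if it has $m_k$ elements in row $k$, and let $S_m:=\{(k,i):i\le m_k\}$. The direction $w_k(\varepsilon)$ does not depend on $i$. Hence, for $S$ of type $m$, one permutation of the $\gamma_{ki}$ within rows turns $s_S$ into $s_{S_m}$ simultaneously for all $\varepsilon$. The signs $\varepsilon$ are not permuted, and the law of $\gamma$ is preserved. It follows that
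$$\sum_{S\text{ of type }m}\mathbb E_\gamma\big(\mathbb E_\varepsilon[\varepsilon_Ss_S]\big)^2=\mathbb E_\gamma\sum_{S\text{ of type }m}\big(\mathbb E_\varepsilon[\varepsilon_Ss_{S_m}]\big)^2\le\mathbb E_\gamma\mathbb E_\varepsilon\big[s_{S_m}^2\big]\le1,$$
by Bessel's inequality for the orthonormal family $(\varepsilon_S)_S$, applied at fixed $\gamma$. Summing over types,
$$\mathbb E\Lambda^2\le\sum_{m_1,\dots,m_K\ge0}2^{-(m_1+\dots+m_K)}=2^K.\tag{7}$$

*Step 3 (removing the tilt).* The function $F$ has mean $G(T)$ and is $\ell$-Lipschitz with $\ell=\beta\sqrt{nK}$. For $t>0$, we apply Jensen's inequality under the density $\Lambda$, and then Cauchy–Schwarz with (7) and (F2):
$$e^{t(\mathbb E[\Lambda F]-G(T))}\le\mathbb E\big[\Lambda\,e^{t(F-G(T))}\big]\le2^{K/2}e^{t^2\ell^2}.$$
Choosing $t=\sqrt{K\log(2)/2}\,/\ell$ gives
$$\mathbb E[\Lambda F]\le G(T)+\ell\sqrt{2K\log2}=G(T)+\beta K\sqrt{2n\log 2}.$$
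Together with (6), this proves the lemma. ∎

The second lemma removes the heads. For a law $P$ on $\mathcal X\times\mathcal Y$, set
$$u_\theta(x,y):=\big(1,\ \Phi_\theta(x)/R,\ \Psi_\theta(y)/R\big)\in\mathbb R^{2d+1},\qquad\Sigma_\theta(P):=\mathbb E_P[u_\theta u_\theta^\top].$$

**Lemma 2.** *For all $h\in\mathcal H$ with dictionary parameter $\theta$, all $k\in[K]$, and all laws $P,P'$,*
$$|J(q_{h_k},P)-J(q_{h_k},P')|\le6Q_\rho(1+Q_\rho)\,\|\Sigma_\theta(P)-\Sigma_\theta(P')\|_{\mathrm F}.$$

*Proof.* Label the three blocks of $u_\theta$ by $0,1,2$. Each has norm at most one, so every block $\Sigma_{ab}$ of $\Sigma_\theta(P)$ has Frobenius norm at most one, and likewise for $P'$. The matrix $\mathbf M:=R^2\mathbf A^{(k)}\mathbf B^{(k)\top}$ satisfies $\|\mathbf M\|_{\mathrm F}\le Q_\rho$, and
$$J(q_{h_k},P)=\operatorname{Tr}(\mathbf M^\top\Sigma_{11}\mathbf M\Sigma_{22})+2\,\Sigma_{01}\mathbf M\Sigma_{20}-2\operatorname{Tr}(\mathbf M^\top\Sigma_{12}).$$
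Replace these five blocks, one at a time, by those of $\Sigma_\theta(P')$. The three terms change by at most $2Q_\rho^2$, $4Q_\rho$ and $2Q_\rho$ times $\|\Sigma_\theta(P)-\Sigma_\theta(P')\|_{\mathrm F}$, respectively. ∎

*Proof of Theorem 2.* Write $Q:=Q_\rho$ and $\mathfrak G:=\mathfrak G_{n,K}(\mathcal F_\Phi)+\mathfrak G_{n,K}(\mathcal F_\Psi)$.

*Step 1 (from the risk to an expected supremum).* Let
$$Z:=\sup_{h\in\mathcal H}\Big|\frac1K\sum_k\big(\widehat{\mathcal L}^{(k)}(h)-\mathcal L^{(k)}(h)\big)\Big|.$$
By (1) and (3), $\overline{\mathcal E}(\widehat h)\le\mathcal A_K+\epsilon_{\mathrm{opt}}+2Z$.

For $|q|\le Q$, the value $q^2+2q$ lies in $[-2Q,\,Q^2+2Q]$, an interval of length $Q^2+4Q$. One observation enters $2(n-1)$ off-diagonal terms and one diagonal term of (2). Changing it thus moves $Z$ by at most
$$\frac{2(Q^2+4Q)+4Q}{nK}\le\frac{B_\rho}{nK}.$$
By (F1), with probability at least $1-\delta$,
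$$\overline{\mathcal E}(\widehat h)\le\mathcal A_K+\epsilon_{\mathrm{opt}}+2\,\mathbb EZ+2B_\rho\sqrt{\frac{\log(1/\delta)}{2nK}}.\tag{8}$$

*Step 2 (from losses to moment matrices).* Let $\widehat\rho_k$ be the empirical law of task $k$. The quantity $J(q_{h_k},\widehat\rho_k)$ is (2) with the average over $i\ne j$ replaced by the average over all pairs $(i,j)$. The diagonal has weight $1/n$ in the latter average, so
$$|\widehat{\mathcal L}^{(k)}(h)-J(q_{h_k},\widehat\rho_k)|\le(Q^2+4Q)/n.$$
Lemma 2 then gives
$$Z\le Q(1+Q)\Big(\frac4n+6\Delta\Big),\qquad\Delta:=\sup_{\theta\in\Theta}\frac1K\sum_k\|\Sigma_\theta(\widehat\rho_k)-\Sigma_\theta(\rho_k)\|_{\mathrm F}.\tag{9}$$

*Step 3 (estimating the moment matrices).* Let $u^\theta_{ki}:=u_\theta(x_i^{(k)},y_i^{(k)})$. We symmetrize in the usual way. By Jensen's inequality, replacing each $\rho_k$ by the empirical law of an independent copy of its sample can only increase $\mathbb E\Delta$. Swapping each observation with its copy according to an independent sign, and using the triangle inequality, we obtain
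$$\mathbb E\Delta\le\frac2{nK}\,\mathbb E\sup_\theta\sum_k\Big\|\sum_i\varepsilon_{ki}\,u_{ki}^\theta u_{ki}^{\theta\top}\Big\|_{\mathrm F}.$$
Conditionally on the data, consider the sets of arrays
$$U:=\{(u_{ki}^\theta)_{k,i}:\theta\in\Theta\},\qquad T:=\{(u_{ki}^\theta u_{ki}^{\theta\top})_{k,i}:\theta\in\Theta\}.$$
All $u_{ki}^\theta$ lie in the ball of radius $\sqrt3$. On this ball, $\|uu^\top\|_{\mathrm F}\le3$ and
$$\|uu^\top-u'u'^\top\|_{\mathrm F}\le(\|u\|+\|u'\|)\|u-u'\|\le2\sqrt3\,\|u-u'\|.$$
Hence $G(T)\le2\sqrt3\,G(U)$ by (F3). Next, take the supremum in $G(U)$ separately on the three blocks of $u_\theta$. The constant block contributes zero, so $\mathbb E\,G(U)\le nK\,\mathfrak G/R$. Lemma 1 with $\beta=3$ now yields
$$\mathbb E\Delta\le4\sqrt{3\pi}\,\frac{\mathfrak G}R+\frac{6\sqrt{2\pi\log2}}{\sqrt n}\le13\Big(\frac{\mathfrak G}R+\frac1{\sqrt n}\Big).\tag{10}$$

*Step 4 (conclusion).* Since $Q(1+Q)=RL_\rho$ and $\mathfrak G\ge0$, the bounds (9) and (10) give
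$$2\,\mathbb EZ\le2(4+6\cdot13)\,L_\rho\Big(\mathfrak G+\frac R{\sqrt n}\Big)=164\,L_\rho\Big(\mathfrak G+c\sqrt{d/n}\Big).$$
Substituting this into (8) proves (4). ∎
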